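# Termination of the Flat-Kernel Blurring Mean-Shift Process in $O(n^{31/9})$ Iterations in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

The blurring process with a flat kernel, also known as the Hegselmann–Krause system, is analyzed in a Euclidean space of fixed dimension $d$. It is shown that $n$ equally weighted points reach an exact fixed point within $C_d\,n^{31/9}$ iterations, where $C_d$ depends only on $d$. For $d\ge2$, the best published bound has been $O(n^4)$. For fixed positive weights, the result holds with $n$ replaced by the ratio of the total weight to the smallest weight. No assumption is made on the separation or the extent of the data.

## 1 Introduction

An iterative clustering method is judged partly by how long it can run. The mean shift clustering algorithm of Fukunaga and Hostetler [6] replaces all data points by local averages until they collect into clusters. Cheng [3] generalized the algorithm, called it the *blurring process*, and gave a finite termination theorem for truncated kernels. That theorem assumes that distinct points always stay at least $\delta$ apart. Its iteration count depends on $\delta$, the dimension, the radius of the data, and the ratio $W$ of the smallest weight to the total weight. Yamasaki and Tanaka [14] have since proved convergence for a wide class of kernels.

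With a flat kernel and equal weights, the process is the opinion model of Hegselmann and Krause [7], for which bounds free of $\delta$ and the radius are known. On the line, $n$ points stop within $O(n^3)$ iterations [1] [9]. Ye and Goel [15], improving on [13], recently showed that $\Omega(n^3)$ iterations can be needed.

Less is known in higher dimensions, where a point that has come to rest can be set in motion again. The upper bound went from $O(n^{10}d^2)$ [1] to $O(n^8)$ [5], and then to Martinsson's $O(n^4)$ [8]. To our knowledge, this is the best published bound even in the plane.

In this paper, we prove that the flat-kernel process in $\mathbb R^d$, with fixed positive weights, terminates within
$$C_d\,W^{-31/9}$$
iterations. For equal weights this is $O(n^{31/9})=O(n^{3.445})$ in every fixed dimension. Unlike the constant in [8], ours depends on $d$.

The process can be slow only while heavy points are interacting. To stay slow for long, it must keep bringing other heavy points into play. We show that the cheap ways of doing so require points to be pulled in non-collinear directions. An inequality of Serre [11] for stress tensors limits how many such points can exist at once.

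Section 2 defines the process. Section 3 gives estimates for a single step. Section 4 proves the termination bound, Theorem 7. Section 5 discusses its meaning for clustering and its limits.

## 2 The Blurring Process

Let the data be distinct points $x_1,\dots,x_n\in\mathbb R^d$ with weights $w_i>0$. We scale distances so that the kernel radius is $1$, and weights so that the smallest is $1$. The total weight is then $N=1/W\ge n$. Below we use only that $w_i\ge1$ and $\sum_iw_i=N$.

Put $z_{ij}=x_j-x_i$. Points $i$ and $j$ are *neighbors* if $|z_{ij}|\le1$, so each point is its own neighbor. Let $\chi_{ij}$ be $1$ for neighbors and $0$ otherwise, and let
$$k_{ij}=\chi_{ij}(1-|z_{ij}|^2),\qquad a_{ij}=w_iw_j\chi_{ij}.$$
Thus $\chi$ is the flat kernel, and $k$ is its shadow in the sense of [3]. The two density estimates and their difference are
$$p_i=\sum_jw_j\chi_{ij},\qquad q_i=\sum_jw_jk_{ij},\qquad e_i=p_i-q_i=\sum_jw_j\chi_{ij}|z_{ij}|^2 .$$
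One step of the blurring process is the simultaneous replacement
$$x_i\leftarrow x_i'=x_i+v_i,\qquad v_i=\frac1{p_i}\sum_jw_j\chi_{ij}z_{ij}. \tag{1}$$
Note that $|v_i|\le1$. Step $t$ leads from time $t$ to time $t+1$. A prime denotes a value just after the step.

Points that land at the same place are thereafter treated as one point with the sum of their weights. This does not alter the process. Such a step is called *merging*, and there are at most $n-1$ of them. A point is *active* if it has a neighbor other than itself. If no point is active, the data are a fixed point of (1).

We use the following quantities, with a subscript $t$ when the time matters:
$$V=\sum_iw_iq_i,\qquad D=V'-V,\qquad Y=\sum_{i\ne j}w_iw_jk_{ij}=V-\sum_iw_i^2,$$
$$A=\sum_iw_ie_i,\qquad G=\sum_iw_ie_ip_i^2,\qquad f=\sum_iw_ip_i|v_i| .$$
Sums over pairs are over ordered pairs unless stated otherwise. The function $V$ is the objective of the blurring process in [3], and $D$ is the *gain* of a step. If neighbors are pictured as joined by springs, as in [15], then $f$ is the total unbalanced force.

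We write $X\lesssim X'$ if $X\le CX'$ with $C$ depending only on $d$. A *cell* is a cube in a fixed tiling of $\mathbb R^d$ by cubes of diameter $1/2$.

We may assume that the data always lie in the ball of radius $N$ about the origin. To see this, start from singletons, and repeatedly unite two groups whose convex hulls are within distance $1$. A group of $r$ points then has diameter at most $r-1$. The final hulls are more than $1$ apart and can only shrink under (1). The groups therefore evolve independently and can be treated one at a time.

## 3 Ascent Properties

It is known that $V$ does not decrease [10] [8] [14]. We need a quantitative form of this fact. Define
$$o_{ij}=w_iw_j\bigl(k_{ij}'-\chi_{ij}(1-|z'_{ij}|^2)\bigr)\ge0,$$
which accounts for pairs that cross the boundary of the kernel.

**Theorem 1.** In every step,
$$\sum_iw_ip_i|v_i|^2+\sum_{i,j}o_{ij}\lesssim D. \tag{2}$$
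In particular, $D_t\ge0$ and $\sum_tD_t\le N^2$.

**Proof.** Expanding $|z_{ij}'|^2$ gives
$$w_i(q_i'-q_i)=2w_ip_i|v_i|^2-2\sum_ja_{ij}\langle z_{ij},v_j\rangle-\sum_ja_{ij}|v_j-v_i|^2+\sum_jo_{ij}. \tag{3}$$
Since $\sum_ia_{ij}z_{ij}=-w_jp_jv_j$, summation over $i$ yields
$$D=\sum_{i,j}a_{ij}|v_i+v_j|^2+\sum_{i,j}o_{ij}.$$

Let $w(Q)$ be the weight in a cell $Q$. The pairs inside $Q$ contribute at least $2w(Q)\sum_{i\in Q}w_i|v_i|^2$ to the first sum. We must bound $\sum_iw_ip_i|v_i|^2=\sum_{i,j}a_{ij}|v_i|^2$.

A unit ball meets boundedly many cells. Hence the terms in which the cell of $j$ is no heavier than that of $i$ have sum $\lesssim D$. For the other terms, use $|v_i|^2\le2|v_i+v_j|^2+2|v_j|^2$ and exchange $i$ and $j$. This proves (2). Finally, $0\le V\le N^2$. □

The next theorem bounds the tension in the springs by $f$. Let $|z\wedge\tilde z|$ be the area of the parallelogram spanned by $z$ and $\tilde z$. The quantity
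$$J_i=\sum_{j<l}a_{ij}a_{il}\,|z_{ij}\wedge z_{il}|^2$$
measures how far the pulls on $i$ are from being collinear. For a smooth function $\varphi$, put
$$\Gamma(\varphi)=-\sum_iw_ip_i\langle\nabla\varphi(x_i),v_i\rangle=\frac12\sum_{i,j}a_{ij}\int_0^1z_{ij}^T\,\nabla^2\varphi(x_i+sz_{ij})\,z_{ij}\,ds. \tag{4}$$
The two expressions agree by (1) and the symmetry of $a_{ij}$.

**Theorem 2.** At every time and for every $y\in\mathbb R^d$,
$$A\le2Nf,\qquad \sum_iw_ie_i\exp(-|x_i-y|)\lesssim f, \tag{5}$$
and
$$\sum_iJ_i\lesssim f^2. \tag{6}$$

**Proof.** If $|\nabla\varphi|\le1$ on the data, then $\Gamma(\varphi)\le f$. For (5), take $\varphi=|x|^2/(2N)$, and then $\varphi=(1+|x-y|^2)^{1/2}$. The Hessian of the latter is at least $(1+|x-y|^2)^{-3/2}$ times the identity.

For (6) we use the planar case of Serre's inequality [11, Theorem 2.3]. If $S$ is a smooth, compactly supported field of symmetric positive semidefinite $2\times2$ matrices on $\mathbb R^2$, with row-wise divergence $\operatorname{Div}S$, then
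$$\int\det S\le\frac1{4\pi}\Bigl(\int|\operatorname{Div}S|\Bigr)^2 .$$
Serre [12] has used inequalities of this kind to estimate collisions of hard spheres.

If $d=1$, then $J_i=0$. Otherwise let $\Pi$ be the projection onto a coordinate plane. Fix a smooth, compactly supported $h\ge0$ on $\mathbb R^2$ with $h\ge1$ on the disk of radius $2$. Set
$$S(y)=\frac12\sum_{i,j}a_{ij}(\Pi z_{ij})(\Pi z_{ij})^T\int_0^1h(y-\Pi x_i-s\Pi z_{ij})\,ds .$$
Then
$$\operatorname{Div}S=\frac12\sum_{i,j}a_{ij}\Pi z_{ij}\bigl(h(y-\Pi x_i)-h(y-\Pi x_j)\bigr)=\sum_iw_ip_i\,\Pi v_i\,h(y-\Pi x_i),$$
so $\int\det S\lesssim f^2$.

Let $S_i=\sum_ja_{ij}(\Pi z_{ij})(\Pi z_{ij})^T$. In the semidefinite order, $S(y)$ is at least half the sum of those $S_i$ with $|y-\Pi x_i|\le1$. The determinant is monotone and superadditive on positive semidefinite matrices, so $\sum_i\det S_i\lesssim f^2$. By the Cauchy–Binet formula, the sum of $\det S_i$ over all coordinate planes is $J_i$. □

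Call a point *taut* if $e_i\ge1/2$. As in [1] [8], the absence of merging forces some neighbors to be far apart.

**Theorem 3.** In a non-merging step, of any two distinct neighbors at least one is taut. Moreover,
$$Y\le4\sqrt{AG},\qquad \sum_{i\text{ active}}w_i^2\le2G,\qquad f^2\lesssim\Bigl(\sum_{i\text{ active}}w_i^2+Y+A\Bigr)D. \tag{7}$$
If some point is active, then $DG\gtrsim1$.

**Proof.** Distinct neighbors $i,j$ have different neighborhoods, since otherwise they would merge. Say $l$ is a neighbor of $j$ but not of $i$. Then $|z_{ji}|+|z_{jl}|>1$, so $e_j\ge1/2$. It follows that
$$Y+A=\sum_{i\ne j}a_{ij}\le2\sum_{j\text{ taut}}w_jp_j\le4\sum_jw_je_jp_j\le4\min(\sqrt{AG},G).$$
Every active point is a neighbor of a taut point, so $\sum_{\text{active}}w_i^2\le\sum_{\text{taut}}p_j^2\le2G$.

Only active points move, and $\sum_{\text{active}}w_ip_i=\sum_{\text{active}}w_i^2+Y+A$. The bound on $f^2$ therefore follows from the Cauchy–Schwarz inequality and (2). In particular, $f^2\lesssim GD$. If some point is active, then some point is taut, and (5) gives $f\gtrsim1$. □

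## 4 Convergence

By Theorem 3, a non-merging step that has an active point and a small gain has a large $G$. We first bound sums of $A$ and $G$ over time. We then show that a much better bound for $G$ applies on suitable intervals of small total gain.

Spread the objective over space as the measure $\nu_t=\sum_iw_iq_i\delta_{x_i}$, whose mass is $V_t$. Testing $\nu_t$ against a function is analogous to Brakke's weighted area inequality for mean curvature flow [2]. Put
$$R_t=ND_t+\sqrt{A_tD_t}.$$

**Theorem 4.** Suppose $\varphi$ is smooth, with $|\varphi|\le N$, $|\nabla\varphi|\le1$ and $\|\nabla^2\varphi\|\le1$ on the ball of radius $N$. Then
$$|\nu_{t+1}(\varphi)-\nu_t(\varphi)+\Gamma_t(\varphi)|\lesssim R_t. \tag{8}$$
Consequently,
$$\sum_tA_t\lesssim N^4,\qquad\sum_tR_t\lesssim N^3. \tag{9}$$

**Proof.** Write $\varphi_i=\varphi(x_i)$ and $\varphi_i'=\varphi(x_i')$. Then
$$\nu_{t+1}(\varphi)-\nu_t(\varphi)=\sum_iw_ip_i(\varphi_i'-\varphi_i)-\sum_iw_ie_i(\varphi_i'-\varphi_i)+\sum_iw_i(q_i'-q_i)\varphi_i' .$$
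By Taylor's formula and (2), the first sum is $-\Gamma(\varphi)+O(D)$. The second has absolute value at most $\sum_iw_ie_i|v_i|\lesssim\sqrt{AD}$, because $e_i\le p_i$.

Insert (3) into the third sum. By (2), all terms contribute $O(ND)$ except possibly
$$-2\sum_{i,j}a_{ij}\langle z_{ij},v_j\rangle\varphi_i'=2\sum_jw_jp_j|v_j|^2\varphi_j'-2\sum_{i,j}a_{ij}\langle z_{ij},v_j\rangle(\varphi_i'-\varphi_j').$$
The first sum on the right is $O(ND)$. Since $|\varphi_i'-\varphi_j'|\le|z_{ij}|+|v_i|+|v_j|$, the second is $O(\sum_jw_je_j|v_j|+D)$. This proves (8).

Now take $\varphi=|x|^2/(2N)$, for which $\Gamma(\varphi)=A/(2N)$. Summing (8) over any finite initial interval gives
$$\sum_tA_t\lesssim N^4+N^2\Bigl(\sum_tA_t\Bigr)^{1/2}.$$
This proves the first part of (9). The second follows by the Cauchy–Schwarz inequality. □

Next we test the measure against itself, in the manner of the interaction Morawetz estimates for dispersive equations [4]. The self-weight of points that are seldom active can be left out.

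**Theorem 5.** Let $I=\{t_0,\dots,t_1\}$ be an interval of steps and $Z$ a set of points. If $Z$ is nonempty, assume that no step of $I$ is merging. Suppose that
$$V_t-\sum_{c\in Z}w_c^2\le M\qquad(t_0\le t\le t_1+1).$$
Let $I_Z$ be the set of steps in $I$ at which some point of $Z$ is active. Then, for $1\le\ell\le N$,
$$\sum_{t\in I\setminus I_Z}G_t\lesssim M^2\ell+M\sum_{t\in I}\Bigl(\frac{A_t}\ell+R_t\Bigr)+M\sum_{t\in I_Z}f_t. \tag{10}$$
In particular, $\sum_tG_t\lesssim N^5$ over the whole process.

**Proof.** The measure $\sigma_t=\nu_t-\sum_{c\in Z}w_c^2\delta_{x_c}$ is nonnegative and has mass at most $M$. Let
$$\psi(x)=\sqrt{1+|x|^2}-\sqrt{\ell^2+|x|^2}+\ell .$$
Then $0\le\psi\le\ell$, $|\nabla\psi|\le1$ and $\|\nabla^2\psi\|\le1$. The eigenvalues of $\nabla^2\psi(x)$ are at least $(1+|x|^2)^{-3/2}-1/\ell$.

The quantity $\Psi_t=\iint\psi(x-y)\,d\sigma_t(x)\,d\sigma_t(y)$ lies in $[0,M^2\ell]$. Since $\psi$ is even,
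$$\Psi_{t+1}-\Psi_t=2M(\sigma_{t+1}-\sigma_t)(\varphi),\qquad\varphi=\frac{\psi*(\sigma_t+\sigma_{t+1})}{2M}.$$
Theorem 4 applies to this $\varphi$. The values $(\sigma_{t+1}-\sigma_t)(\varphi)$ and $(\nu_{t+1}-\nu_t)(\varphi)$ differ by at most $\sum_{c\in Z}w_c^2|v_c|$. This is at most $f_t$, and it vanishes unless $t\in I_Z$.

Let $\Omega_i$ be the closed unit ball about $x_i$. By (4), for an absolute constant $c_0>0$,
$$\Gamma_t(\varphi)\ge\frac{c_0}M\sum_iw_ie_i\,\sigma_t(\Omega_i)-\frac{A_t}{2\ell}.$$
Suppose $t\notin I_Z$ and $e_i>0$. All points in $\Omega_i$ are then active, so $\sigma_t(\Omega_i)=\nu_t(\Omega_i)$. Some cell contains neighbors of $i$ with total weight $\gtrsim p_i$, and $k\ge3/4$ within a cell. Hence $\nu_t(\Omega_i)\gtrsim p_i^2$. Summing over $I$ proves (10).

For the last assertion, take $Z=\emptyset$, $M=N^2$ and $\ell=N$, and use (9). □

The following theorem supplies a good set $Z$. It is the central step of the argument.

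**Theorem 6.** There is a constant $\beta=\beta(d)\in(0,1]$ with the following property. Let $N\le M\le N^2$, and put
$$U=M^{3/2}/N,\qquad B=\beta\sqrt U .$$
Let $I=\{t_0,\dots,t_1\}$ be an interval of non-merging steps with
$$G_{t_0}\le2M,\qquad Y_{t_0}\le U,\qquad\sum_{t\in I}D_t\le B .$$
Then there is a set $Z$ of points such that

(i) $V_t-\sum_{c\in Z}w_c^2\lesssim M$ for $t_0\le t\le t_1+1$;

(ii) $M/N\lesssim f_t\lesssim ND_t$ for every $t\in I_Z$.

**Proof.** Put $\mu=M/N\ge1$, and note that $1\le U\le M$. No merging occurs, so $Y_t\le U+B\le2U$ for $t_0\le t\le t_1+1$.

Let $\gamma=10^{-3}$ and $\eta=\gamma/(11\cdot2^{9^d})$. We choose positive constants $\theta,\varepsilon,\varepsilon_0,\beta$ in this order, each small in terms of $d$ and the earlier ones. Implied constants in this proof do not depend on $\beta$.

*Local quantities.* Given a point $c$, put $\zeta_i=\exp(-|x_i-x_c|)$ and $\hat w_i=\min(w_i,w_c)$. Define
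$$Y^c=\sum_{i\ne j}\hat w_i\hat w_jk_{ij}\zeta_i,\qquad H^c=\sum_{i\ne j}\hat w_i\hat w_j\chi_{ij}\zeta_i,\qquad D^c=\sum_i\zeta_i\Bigl(w_ip_i|v_i|^2+\sum_jo_{ij}\Bigr).$$
By (5),
$$Y^c\le H^c\le Y^c+O(f). \tag{11}$$

Suppose the points of a set $\Lambda$ are more than $1/10$ apart at a time $t\in I$. Then $\sum_{c\in\Lambda}\exp(-|x-x_c|)\lesssim1$ for all $x$. The same holds at time $t+1$, since points move by at most $1$. Hence
$$\sum_{c\in\Lambda}(Y^c_t+Y^c_{t+1})\lesssim U,\qquad\sum_{c\in\Lambda}D_t^c\lesssim D_t. \tag{12}$$

*Choice of $Z$.* Let $Z_0$ consist of the points $c$ with $w_c\ge\mu$ that, at time $t_0$, are inactive and satisfy $Y^c<\varepsilon w_c^2/2$. Then
$$\sum_{c\notin Z_0}w_c^2\lesssim M. \tag{13}$$
Indeed, points lighter than $\mu$ contribute at most $\mu N=M$. Active points contribute at most $4M$ by (7). The remaining points outside $Z_0$ contribute $O(U)$ by (12).

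Call $c$ *crowded* if $Y^c\ge\varepsilon w_c^2$, and *accompanied* if another point is within distance $1/10$ of it. For $c\in Z_0$, let $\tau_c>t_0$ be the first time in $I$ at which $c$ is crowded or accompanied. Put $\tau_c=\infty$ if there is none. Define
$$Z=\{c\in Z_0:\tau_c=\infty\},\qquad L(t)=\sum_{c\in Z_0,\ \tau_c\le t}w_c^2 .$$
At time $t$, (12) applies to the points with $\tau_c>t$. If such a point is active, then $e_c\ge1/100$, and (5) gives
$$f_t\gtrsim w_c\ge\mu. \tag{14}$$

The squared weights of these active points therefore sum to $O(Nf_t)$. If $L(t)\le M$, then (5), (7) and (13) give $f_t^2\lesssim(M+Nf_t)D_t$. Since $M=N\mu$, we obtain
$$L(t)\le M\ \text{ and }\ f_t\gtrsim\mu\quad\Longrightarrow\quad f_t\lesssim ND_t. \tag{15}$$

By (13)–(15) and $Y_t\le2U$, the theorem follows once we show that $L(t)\le M$ throughout $I$.

We use induction, starting from $L(t_0)=0$. Let $t^*\in I$, $t^*>t_0$, and suppose $L(t^*-1)\le M$. Then (15) is available at all steps before $t^*$. Divide the points with $\tau_c\le t^*$ into three classes:

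1. those with $\sum_{t_0\le t<\tau_c}D^c_t\ge\varepsilon_0w_c$;
2. those not in class 1 that are crowded at time $\tau_c$;
3. the rest.

Let $L_1,L_2,L_3$ be the sums of $w_c^2$ over these classes. We show that each is $O(\beta M)$. For small $\beta$, this gives $L(t^*)\le M$.

*Class 1.* By (12), the weights in this class sum to $O(B)$. Thus $L_1\lesssim B^2\le\beta M$.

*Class 2.* Let $c$ be in this class and $t<\tau_c$. We have
$$w_iw_j|k_{ij}'-k_{ij}|\le4a_{ij}(|v_i|+|v_j|)+o_{ij},\qquad|\zeta_i'-\zeta_i|\lesssim\zeta_i(|v_i|+|v_c|).$$
Also $\zeta_i'\lesssim\zeta_i$, and $\zeta_i\lesssim\zeta_j$ for neighbors. The Cauchy–Schwarz inequality now gives, with absolute constants,
$$Y^c_{t+1}-Y^c_t\lesssim\sqrt{H_t^cD_t^c}+D_t^c+|v_c|Y_t^c\lesssim\sqrt{H_t^cD_t^c}+D_t^c. \tag{16}$$
The last step uses $Y_t^c\le\min(w_c^2,H_t^c)$ and $w_c^2|v_c|^2\le D_t^c$.

Let $I_c$ run from the last time before $\tau_c$ with $Y^c<\varepsilon w_c^2/2$ up to $\tau_c-1$. Over these steps $Y^c$ increases by at least $\varepsilon w_c^2/2$. For each $t\in I_c$, we have $Y^c_{t+1}\ge\varepsilon w_c^2/2$ and $D_t^c\le\varepsilon_0w_c^2$. For small $\varepsilon_0$, (11) and (16) therefore imply $H^c_t\gtrsim w_c^2$.

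We next bound $H^c$ from above. By Theorem 3, points that are not taut are more than $1$ apart. So any point $j$ has boundedly many such neighbors. Its taut neighbors have total weight $O(f)$ by (5). Thus $\sum_i\hat w_i\chi_{ij}\lesssim w_c+f$. Every pair contributing to $H^c$ contains a taut point, so
$$H^c\lesssim(w_c+f)\sum_{j\text{ taut}}w_j\zeta_j\lesssim(w_c+f)f .$$
It follows that $f_t\gtrsim w_c\ge\mu$ for $t\in I_c$.

Let $\Lambda_t$ be the set of points $c$ in class 2 with $t\in I_c$. Each has $Y^c_{t+1}\gtrsim\mu^2$, so $|\Lambda_t|\lesssim U/\mu^2$ by (12). If $\Lambda_t$ is nonempty, then (11), (12) and (15) give
$$\sum_{c\in\Lambda_t}H^c_t\lesssim U+\frac{Uf_t}{\mu^2}\lesssim\frac{Uf_t}\mu\lesssim\frac{UN}\mu D_t .$$
Sum (16) over $c$ and $t\in I_c$, and apply the Cauchy–Schwarz inequality in $c$. This yields
$$L_2\lesssim B\sqrt{UN/\mu}+B\le2\beta M .$$

*Class 3: the approaching point.* Fix $c$ in this class. Let $i\ne c$ be a point within $1/10$ of $c$ at time $\tau_c$, and put $r=|x_i-x_c|$. Let $s$ be the last time before $\tau_c$ with $r>1/5$. It exists because $r>1$ at time $t_0$.

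The points $i$ and $c$ are neighbors at time $s$. Otherwise $o_{ci}\ge\frac{24}{25}w_c$, and $c$ would be in class 1.

Call a point *big* if its weight is at least $\theta w_c$, and *near* if it is currently within distance $3$ of $x_c$. In particular, $c$ is big and near. For $s\le t<\tau_c$ we have $D^c_t<\varepsilon_0w_c$ and $w_ip_i\ge w_c$. For small $\varepsilon_0$, this gives
$$|v_i|\le\eta,\qquad|v_j|\le\eta\quad\text{for every big near point }j. \tag{17}$$
Hence $I_c=\{s+1,\dots,\tau_c-1\}$ is nonempty, and $1/10<r\le1/5$ on it. At its first time $r\ge1/5-2\eta$, and at its last time $r\le1/10+2\eta$.

At each time in $I_c$ the point $c$ is not crowded. This has two consequences.

(a) *Distinct big near points are at least $1-\gamma$ apart.* Such a pair $j,l$ satisfies $\theta^2k_{jl}\exp(-3)<\varepsilon$, so $k_{jl}\le\gamma$ for small $\varepsilon$.

(b) *The point $x_i$ is within $3\eta$ of the weighted mean of its big neighbors.* Consider the near points in one cell that are not big, and let $m$ be their total weight. Then $\frac34m(m-\theta w_c)\exp(-3)<\varepsilon w_c^2$, so $m\le2\theta w_c$ for small $\varepsilon$. For small $\theta$, the neighbors of $i$ that are not big therefore weigh at most $\eta w_c$ in total. Let $P\ge w_c$ be the weight of the big neighbors. By (1) and (17),
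$$\Bigl|\sum_{j\text{ big}}w_j\chi_{ij}z_{ij}\Bigr|\le\eta p_i+\eta w_c\le3\eta P,$$
which proves (b).

Call a time in $I_c$ *straight* if every big neighbor of $i$ is within $\gamma$ of the line through $x_c$ and $x_i$. Otherwise call it *bent*. At a bent time,
$$J_i\ge\theta w_c^2(\gamma/10)^2. \tag{18}$$

Now consider a straight time, and put $u=(x_i-x_c)/r$. Let $j\ne c$ be a big neighbor of $i$, and let $\xi=\langle x_j-x_c,u\rangle$. Then $|\xi|\ge1-2\gamma$ by (a), and $|\xi-r|\le1$. Since $1/10<r\le1/5$, this forces $1-2\gamma\le\xi\le1.2$. Hence
$$|x_j-x_c-1.1u|\le0.1+3\gamma. \tag{19}$$
By (a) there is at most one such $j$, and by (b) there is at least one. Call it the *partner*. With $\alpha=w_j/(w_c+w_j)$, (b) gives
$$(1-\gamma)\alpha-3\eta\le r\le1.2\,\alpha+3\eta. \tag{20}$$

*Class 3: big points must move at bent times.* We claim that
$$\sum_{t\in I_c\text{ bent}}\ \sum_{j\text{ big and near}}|v_j(t)|\ge\eta. \tag{21}$$
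Suppose not. Take times $t<\bar t$ in $I_c$ such that all times strictly between them are bent. By (17) and the failure of (21), each big point travels at most $2\eta$ during those steps $t,\dots,\bar t-1$ at which it is near. In particular, $c$ travels at most $2\eta$.

Let $j$ be a big point that is a neighbor of $i$ at some time in $[t,\bar t]$. At that time it is within $1.2$ of $x_c$. Its distance from $x_c$ changes by at most $1+\eta$ in a step. Induction forward and backward in time shows that $j$ is near throughout $[t,\bar t]$, and in fact within $1.2+4\eta$ of $x_c$. So $j$ travels at most $2\eta$ in total. By (a) and a volume comparison, there are at most $9^d$ such points $j$.

By (b), throughout $[t,\bar t]$ the point $x_i$ stays within $5\eta$ of a fixed set of at most $2^{9^d}$ locations. These are the weighted means, at time $t$, of the subsets of those points. The steps of $x_i$ have length at most $\eta$. Its polygonal path is therefore a connected set covered by $2^{9^d}$ balls of diameter $11\eta$, and so
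$$|x_i(\bar t)-x_i(t)|\le\gamma .$$

Thus $r$ changes by at most $2\gamma$ between $t$ and $\bar t$, and $u$ by at most $40\gamma$. If both times are straight, (19) shows that their partners are within $0.2+51\gamma$ of each other at time $\bar t$. By (a), they are the same point.

If $I_c$ had no straight time, $r$ would change by at most $2\gamma$ from its first time to its last, which is false. So straight times exist, and they all have the same partner and the same $\alpha$. At the first of them $r\ge1/5-3\gamma$, and (20) gives $\alpha>0.16$. At the last of them $r\le1/10+3\gamma$, and (20) gives $\alpha<0.11$. This contradiction proves (21).

*Class 3: summation.* By (a), there are boundedly many big near points at any time in $I_c$. Each satisfies $w_c^2|v_j|^2\lesssim D^c$. So (21) implies
$$w_c^2\lesssim\sum_{t\in I_c\text{ bent}}w_c\sqrt{D^c_t}. \tag{22}$$

Let $E_t$ be the sum of $w_c^2$ over the points $c$ in class 3 for which $t$ is a bent time of $I_c$. These points are more than $1/10$ apart, so a given $i$ serves boundedly many of them. By (18) and (6), $E_t\lesssim f_t^2$. Also $E_t\le L_3$.

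If $E_t>0$, then $f_t\lesssim ND_t$ by (14) and (15). Therefore
$$E_t\lesssim f_t\sqrt{L_3}\lesssim ND_t\sqrt{L_3}.$$
Summing (22) over $c$ and using (12), we obtain
$$L_3\lesssim\sum_t\sqrt{E_tD_t}\lesssim N^{1/2}L_3^{1/4}B .$$
Hence $L_3\lesssim N^{2/3}B^{4/3}=\beta^{4/3}M$. This completes the induction. □

We can now prove the main result.

**Theorem 7.** For every $d$ there is a constant $C_d$ such that the flat-kernel blurring process, on any finite data set in $\mathbb R^d$ with fixed positive weights, reaches a fixed point within $C_dN^{31/9}$ iterations. Here $N$ is the total weight divided by the smallest weight. For $n$ equally weighted points, $N=n$.

**Proof.** There are fewer than $N$ merging steps. It suffices to count the non-merging steps that have an active point. Each has $D_tG_t\gtrsim1$, and both $\sum_tD_t$ and $\sum_tG_t$ are bounded in terms of $N$ and $d$. So the number of these steps is bounded in terms of $N$ and $d$, and we may assume that $N$ is large.

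Call such a step *slow* if
$$D_t\le N^{-13/9},\qquad A_t\le N^{5/9},\qquad G_t\le N^{14/9}.$$
By Theorems 1, 4 and 5, only $O(N^{31/9})$ steps violate one of these inequalities.

For each power of two $M$, let $T_M$ be the number of slow steps with $M\le G_t<2M$. We call these the $M$-steps. Since $D_tG_t\gtrsim1$, they exist only if
$$N^{13/9}\lesssim M\le N^{14/9}.$$
Fix such an $M$, and take $U$ and $B$ from Theorem 6. For large $N$ we have $N\le M\le N^2$, and every $M$-step has $D_t\le B$. By (7) it also satisfies
$$Y_t\le4\sqrt{2MN^{5/9}}\le M^{3/2}/N=U,$$
because $13/9>23/18$.

Cover the $M$-steps by disjoint intervals as follows. Start at the first $M$-step not yet covered. Extend the interval as far as possible, up to termination, subject to containing no merging step and having total gain at most $B$.

At most $N$ intervals are stopped by a merging step or by termination. Each other interval, together with the step following it, has gain more than $B$. Each step is counted at most twice in this way. So the number of intervals is
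$$K\le N+2N^2/B\lesssim N^{5/2}M^{-3/4}.$$

Theorem 6 provides a set $Z$ for each interval $I$. A step in $I_Z$ has $D_t\gtrsim M/N^2\gtrsim N^{-5/9}$, so for large $N$ it is not slow. Also, the sum of $f_t$ over the sets $I_Z$ of all the intervals is $O(N\sum_tD_t)=O(N^3)$.

Apply (10) to each interval, with a constant multiple of $M$ in place of $M$. Add the results, divide by $M$, and use (9). This gives
$$T_M\lesssim KM\ell+\frac{N^4}\ell+N^3\lesssim N^{5/2}M^{1/4}\ell+\frac{N^4}\ell+N^3 .$$
The choice $\ell=N^{3/4}M^{-1/8}$ lies in $[1,N]$ and yields $T_M\lesssim N^{13/4}M^{1/8}$. The sum over powers of two $M\le N^{14/9}$ is geometric. It is therefore
$$O\bigl(N^{13/4+7/36}\bigr)=O\bigl(N^{31/9}\bigr). \qquad\square$$

## 5 Clustering

At the fixed point, distinct cluster centers are more than one kernel radius apart. Theorem 7 bounds the number of iterations needed to reach this state in exact arithmetic, without a merging threshold or a stopping tolerance. The bound does not involve the kernel radius, so it holds uniformly when a data set is blurred at many resolutions.

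**Example 1.** For $n$ equally weighted points in the plane, or in any fixed dimension $d\ge2$, the worst-case number of iterations lies between $\Omega(n^3)$ and $O(n^{31/9})$. The lower bound comes from placing the configuration of Ye and Goel [15] on a line. □

**Example 2.** In the generalized Hough transform of [3], weighted votes are blurred in a two-dimensional parameter space. Suppose the total vote is $N$ times the smallest nonzero vote. With a circular flat kernel of any radius and no rounding of positions, repeated blurring stops within $O(N^{31/9})$ iterations, whatever the size of the image. □

The result has three limits. It does not reach the cubic bound conjectured in [15], and we do not claim that $31/9$ is optimal. The constant $C_d$ produced by the proof grows very rapidly with $d$, so nothing is claimed when the dimension grows with $n$. Finally, the proof uses the exact merging property of the flat kernel, and so does not cover the other truncated kernels admitted in [3].
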